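\documentclass[letterpaper, DIV=16]{scrartcl}

\usepackage{amssymb, amsthm, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\hz}{\widehat\zeta}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{A Direct Proof of the Parisi Formula for Even $p$-Spin Glasses in a Transversal Field}
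\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\minisec{Abstract}
We give a short, self-contained proof of the three versions of the quantum Parisi formula of Manai and Warzel. The setting is theirs: mixed even $p$-spin interactions with $\sum_p (2p)^2\beta_{2p}^2<\infty$, in constant longitudinal and transversal fields. The proof works directly on the functional integral. It uses neither the Parisi formula for classical or vector spins, nor ultrametricity, nor Ruelle cascades. Its main step is a martingale estimate, which shows that after a hierarchical Gaussian perturbation of bounded variance the overlap of two replicas is nearly deterministic for most of the levels at which they may split. The increment of the free energy under the addition of one spin is then close to a value of the Parisi functional.

\tableofcontents

\section{Setting the stage}

Parisi's variational formula~\cite{Par80} describes the free energy of classical mean-field spin glasses. One of the two inequalities behind it follows from Guerra's interpolation~\cite{Gue03}. The other one was first proved by Talagrand~\cite{Tal06}. Panchenko later obtained it from the cavity scheme of Aizenman, Sims and Starr~\cite{ASS03} and his ultrametricity theorem~\cite{Pan13a,Pan13}. Supplemented by a synchronisation theorem, this second route also covers spins with finitely many components~\cite{Pan18,Chen23}.

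In a transversal magnetic field, each spin turns into a path in imaginary time and so has infinitely many components. For the quantum Sherrington-Kirkpatrick (QSK) model, Adhikari and Brennecke~\cite{AB20} wrote the free energy as a limit of vector-spin formulae. Manai and Warzel~\cite{MW24} removed this limit and treated all mixed even interactions. Their proof takes Chen's vector-spin formulae~\cite{Chen23,Chen23b} as an input, and with them ultrametricity, synchronisation and a Hamilton-Jacobi argument. It then carries a $\sup$-$\inf$ problem through the limit of infinitely many components. Subsequent work includes an adaptation of Talagrand's method to the QSK~\cite{Int25} and a reduction of the order parameter in the self-overlap corrected QSK~\cite{MW26}.

The aim of this paper is to prove the formulae of~\cite{MW24} from first principles. Beyond elementary probability and operator theory, we use only Gaussian integration by parts, the Gaussian concentration inequality and Schur's product theorem for matrices. The order parameter is read off from the finite system as a sequence of averaged overlaps. It lies in the correct space of operators from the start, so that no variational problem has to be approximated.

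The rest of this section fixes the models and the notation, for which we follow~\cite{MW24}. Section~\ref{sec:main} states the results and explains where the ideas of the proof come from. The tools are developed in Section~\ref{sec:tools} and applied in Section~\ref{sec:proofs}.

\subsection{Models and assumptions}

Let $S_j^x,S_j^z$ be the Pauli matrices acting on the $j$th factor of $\bigotimes_{j=1}^N\mathbb{C}^2$. For $\beta,b\geq0$ and $h\in\RR$, the Hamiltonian is
\[
H_N\coloneqq U(S_1^z,\dots,S_N^z)+\beta h\sum_{j=1}^N S_j^z-\beta b\sum_{j=1}^N S_j^x ,
\]
where $U$ is a centred Gaussian process on $\{-1,1\}^N$ with $\EE[U(\bsig)U(\bsig')]=N\,\hz(N^{-1}\bsig\cdot\bsig')$. The following is in force throughout.

\begin{assumption}\label{ass}
$\hz(u)=\sum_{p\geq1}\beta_{2p}^2u^{2p}$ with $\sum_{p\geq1}(2p)^2\beta_{2p}^2<\infty$.
\end{assumption}

We put $L\coloneqq\hz''(1)$ and $\widehat\theta(u)\coloneqq u\hz'(u)-\hz(u)$. On $[-1,1]$, each of $\hz$, $\hz'$, $\hz''$ and $\widehat\theta'$ is bounded by $L$ in absolute value. Outside this interval, the series defines $\hz$ with values in $[0,\infty]$.

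\subsection{Functional integral}

Consider a path $\xi:[0,1)\to\{-1,1\}$ which starts from a uniformly distributed sign and flips at the points of a Poisson process of intensity $\beta b$, conditioned on the number of points being even. Let $\nu_1$ be its law, reweighted by $\exp(-\beta h\int_0^1\xi(s)ds)$ and normalised. Collections $\bxi=(\xi_1,\dots,\xi_N)$ of paths are distributed according to $\nu_N\coloneqq\nu_1^{\otimes N}$. Our object of study is
\[
Z_N\coloneqq\int e^{U_N(\bxi)}\,\nu_N(d\bxi),\qquad U_N(\bxi)\coloneqq-\int_0^1U(\bxi(s))\,ds .
\]
Its physical meaning comes from the identity $\tr e^{-H_N}=(2\cosh(\beta\sqrt{b^2+h^2}))^NZ_N$, see~\cite{LRRS21,MW24}.

\subsection{Overlap operators and correlation functional}

Hilbert-Schmidt operators on the real space $L^2(0,1)$ are identified with their kernels. Their scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$ are those of $L^2((0,1)^2)$. We write $\cS_2$ for the symmetric ones, $\cS_2^+\subset\cS_2$ for the non-negative ones, and
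\[
\cD\coloneqq\{\varrho\in\cS_2^+ \mid |\varrho(s,t)|\leq1\text{ almost everywhere}\}.
\]
The overlap of $\bxi$ and $\bxi'$ and the self-overlap of $\bxi$ are
\[
r_N=r_N(\bxi,\bxi')\coloneqq\frac1N\sum_{j=1}^N|\xi_j\rangle\langle\xi_j'|,\qquad R_N\coloneqq r_N(\bxi,\bxi)\in\cD .
\]
For any Hilbert-Schmidt operator $r$ and any $\varrho\in\cD$, set
\[
\zeta(r)\coloneqq\iint\hz(r(s,t))\,ds\,dt,\qquad
\theta(\varrho)\coloneqq\iint\widehat\theta(\varrho(s,t))\,ds\,dt,\qquad
d\zeta(\varrho)(s,t)\coloneqq\hz'(\varrho(s,t)).
\]
The covariance of $U_N$ is then $N\zeta(r_N)$. Both $\theta$ and $d\zeta$ are $L$-Lipschitz on $\cD$ with respect to $\|\cdot\|_2$. Moreover, $d\zeta$ is increasing in the operator order, and its values are non-negative and of trace class (Lemma~\ref{lem:app}). Convexity of $\hz$ and Taylor's formula, applied pointwise, give
\begin{equation}\label{eq:tangent}
0\leq\zeta(r)-\langle d\zeta(\varrho),r\rangle+\theta(\varrho)\leq\frac L2\|r-\varrho\|_2^2,\qquad\varrho\in\cD .
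\end{equation}
Here the first inequality holds for every $r$, and the second for kernels bounded by one. For $x\in\cS_2^+$, let $\zeta^*(x)\coloneqq\sup_{r\in\cS_2^+}[\langle x,r\rangle-\zeta(r)]$. By~\eqref{eq:tangent},
\begin{equation}\label{eq:dual}
\zeta^*(d\zeta(\varrho))=\theta(\varrho)=\langle d\zeta(\varrho),\varrho\rangle-\zeta(\varrho),\qquad\varrho\in\cD .
\end{equation}

\subsection{Quantum Parisi functional}

An order parameter is given by a partition $0=m_0<m_1<\dots<m_k=1$ and operators $0=\pi_0\leq\pi_1\leq\dots\leq\pi_k$ in $\cD$. We view it as the step function with $\pi(m)=\pi_l$ on $[m_l,m_{l+1})$ and $\pi(1)=\pi_k$, and denote the set of all such functions by $\Pi$.

Given $\pi\in\Pi$, let $w_1,\dots,w_k$ be independent centred Gaussian vectors in $L^2(0,1)$, where $w_l$ has the covariance operator $d\zeta(\pi_l)-d\zeta(\pi_{l-1})$. For $x\in\cS_2$, start from
\[
X_k(\pi,x)\coloneqq\ln\int\exp\Big(\sum_{l=1}^k\langle w_l,\xi\rangle+\big\langle\xi,\big(x-\tfrac12d\zeta(\pi_k)\big)\xi\big\rangle\Big)\nu_1(d\xi)
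\]
and iterate $X_{l-1}(\pi,x)\coloneqq m_l^{-1}\ln\EE_l[e^{m_lX_l(\pi,x)}]$, with $\EE_l$ the average over $w_l$. The quantum Parisi functional is
\[
\cP(\pi,x)\coloneqq X_0(\pi,x)+\frac12\int_0^1\theta(\pi(m))\,dm .
\]
Refining the partition does not change its value.

\section{Main results}\label{sec:main}

\subsection{Quantum Parisi formula}

The three theorems of this section are Theorems 2.1--2.3 of Manai and Warzel~\cite{MW24}. The contribution of the present paper is their proof.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\begin{align}
\lim_{N\to\infty}\frac1N\EE[\ln Z_N]&=\sup_{x\in\cS_2^+}\ \inf_{\pi\in\Pi}\Big[\cP(\pi,x)-\frac12\zeta^*(2x)\Big]\label{eq:main1}\\
&=\sup_{\varrho\in\cD}\ \inf_{x\in\cS_2}\ \inf_{\pi\in\Pi}\Big[\cP(\pi,x)-\langle x,\varrho\rangle+\frac12\zeta(\varrho)\Big].\label{eq:main2}
\end{align}
\end{theorem}

In the third version, the order parameter belongs to $\Pi_\varrho\coloneqq\{\pi\in\Pi\mid\pi(1)=\varrho\}$.

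\begin{theorem}\label{thm:end}
Under Assumption~\ref{ass}, for every $\varrho\in\cD$ the double infimum in~\eqref{eq:main2} is unchanged if $\Pi$ is replaced by $\Pi_\varrho$. In particular,
\[
\lim_{N\to\infty}\frac1N\EE[\ln Z_N]=\sup_{\varrho\in\cD}\ \inf_{x\in\cS_2}\ \inf_{\pi\in\Pi_\varrho}\Big[\cP(\pi,x)-\langle x,\varrho\rangle+\frac12\zeta(\varrho)\Big].
\]
\end{theorem}

In~\cite{MW24}, the last infimum runs over all increasing c\`adl\`ag paths from $0$ to $\varrho$, to which $\cP$ is extended by the continuity~\eqref{eq:Lip} below. Since step functions are dense among those, the value is the same.

\subsection{Self-overlap corrected partition function}

As in~\cite{Chen23,MW24}, we first treat the model in which half the variance is subtracted from the energy. For $x\in\cS_2$, let
\[
A_N(x)\coloneqq U_N-\frac N2\zeta(R_N)+N\langle x,R_N\rangle,\qquad
W_N(x)\coloneqq\int e^{A_N(x)}d\nu_N,\qquad G_N(x)\coloneqq\frac1N\EE[\ln W_N(x)] .
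\]

\begin{theorem}\label{thm:sc}
Under Assumption~\ref{ass}, for every $x\in\cS_2$,
\[
\lim_{N\to\infty}G_N(x)=\sup_NG_N(x)=\inf_{\pi\in\Pi}\cP(\pi,x)\eqqcolon\cF(x).
\]
\end{theorem}

Two comments concern the scope of the proofs.

\medskip\noindent
\textbf{A priori measure:}~~The Poisson structure is never used. The three theorems hold for every Borel probability measure $\nu_1$ on $L^2(0,1)$ which is carried by $\{-1,1\}$-valued functions.

\medskip\noindent
\textbf{Classical case $b=0$:}~~Here the paths are constant, and so are the kernels of the order parameters constructed in Subsection~\ref{sub:sc}. That subsection therefore also proves the classical Parisi formula for mixed even $p$-spin models in a longitudinal field.

\subsection{Structure of the proof and related arguments}

We apply the recursion which defines $\cP$ to the whole $N$-spin system. This produces a probability measure with $k$ levels, and pairs of replicas which split after a prescribed level, as in~\cite{Gue03,Tal06}. Guerra's interpolation gives $G_N\leq\cF$. For the converse, we take $m_l=l/k$ and switch on a Gaussian external field at each level. Proposition~\ref{prop:conc} shows that for most $l$ the overlap of two replicas splitting after level $l$ is close to its mean. These means increase with $l$, because they are second moments of a martingale. They hence form an order parameter, and the cavity computation of~\cite{ASS03} returns the Parisi functional at this point. A covering argument for the self-overlap, in the spirit of~\cite{Pan18}, then removes the correction.

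The idea that a hierarchical field with many levels ties the overlap to the splitting level is due to Mourrat~\cite{Mou21}, who derived such a statement from ultrametricity. The self-overlap correction also goes back to his work. Recently, overlap concentration of this kind has been obtained without ultrametricity by Aronow and Lopatto~\cite{AL26} for the Sherrington-Kirkpatrick model, and in~\cite{Ho26,BCHIM26} for finite-dimensional vector spins. These arguments combine the Brascamp-Lieb inequality with a symmetry of the configuration space. For vector spins, the symmetry is created by constraining empirical measures. Hierarchical cavity formulae for diluted models were established in~\cite{OAI26,Pan26}.

Proposition~\ref{prop:conc} needs no symmetry, no constraint and no stochastic calculus, and the variance of its perturbation does not grow with $N$. The first step of its proof is a discrete analogue of the decay of covariances under stochastic localisation~\cite{Eld20} and along the Parisi diffusion~\cite[Lemma~3.6]{Ho26}. The second step uses convexity in a coupling constant followed by integration by parts, as Ghirlanda and Guerra did~\cite{GG98}.

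\section{Comparison and concentration results}\label{sec:tools}

\subsection{Nested averages}

Fix a partition $0=m_0<\dots<m_k=1$. We consider independent random variables which are sorted into levels $1,\dots,k$. Every level holds finitely many centred Gaussian vectors with values in separable Hilbert spaces. Level $k$ holds in addition the paths $\bxi$, with law $\nu_N$. Let $\mathsf E$ be the expectation over all variables, $\mathsf E_l$ the one over level $l$, and $\Sigma_l$ the sigma-algebra generated by the levels $1,\dots,l$, with $\Sigma_0$ trivial.

A \emph{field} is a finite sum of terms $\langle g,a(\bxi)\rangle$, where $g$ is one of the Gaussian vectors and $a$ is bounded and measurable. An \emph{action} is the sum of a field and a bounded measurable function of $\bxi$. For example, $U_N$ is a field, with $g=(U(\bsig))_{\bsig}$ and $-a(\bxi)$ the vector of the times that $\bxi$ spends in each $\bsig$.

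For an action $X$, we set
\[
X_k\coloneqq X,\qquad X_{l-1}\coloneqq\frac1{m_l}\ln\mathsf E_l\big[e^{m_lX_l}\big],\qquad\cE(X)\coloneqq X_0 .
\]
Let $\QQ_X$ be the probability measure whose density with respect to the product law is
\begin{equation}\label{eq:density}
\exp\Big(\sum_{l=1}^km_l(X_l-X_{l-1})\Big).
\end{equation}
We use the same symbol for its expectation. The $l$th factor in~\eqref{eq:density} is the conditional density of level $l$ given $\Sigma_l$. Conditional expectations are thus explicit integrals, defined everywhere. Under $\QQ_X^{(l)}$, two replicas share the levels $1,\dots,l$ and continue conditionally independently, each with law $\QQ_X$. The second replica is marked by a prime.

The functional $\cE$ is monotone and commutes with the addition of constants. If $X$ and $Y$ depend on disjoint sets of variables, then $\cE(X+Y)=\cE(X)+\cE(Y)$, and $\QQ_{X+Y}$ factorises accordingly. Since $m_k=1$, the quantity $X_0(\pi,x)$ is $\cE$ of the exponent in $X_k(\pi,x)$, with $w_l$ placed in level $l$. Each $|X_l|$ is bounded by an affine function of the norms of the Gaussian vectors, and these norms have all exponential moments. This justifies the differentiations and integrations by parts below.

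\begin{lemma}\label{lem:basic}
Let $X,Y$ be actions and $\QQ=\QQ_X$.
\begin{enumerate}
\item For $0\leq l\leq k$:\quad $\QQ[Y|\Sigma_l]\leq(X+Y)_l-X_l\leq\ln\QQ[e^Y|\Sigma_l]$.
\item At $t=0$:\quad $\frac{d}{dt}(X+tY)_l=\QQ[Y|\Sigma_l]$\quad and\quad $m_1\Var_\QQ Y\leq\frac{d^2}{dt^2}\cE(X+tY)\leq\Var_\QQ Y$.
\item Let $g$ be a standard Gaussian vector in $\RR^n$ of level $l$, which enters $X$ only through $g\cdot a(\bxi)$. Put $a_j\coloneqq\QQ[a|\Sigma_j]$. If $F$ is affine in $g$ with bounded coefficients, then
\[
\QQ[gF|\Sigma_{l-1}]=\QQ[\nabla_gF+\tilde aF|\Sigma_{l-1}],
\]
where
\begin{equation}\label{eq:score}
\tilde a\coloneqq m_la_{l-1}+\sum_{j=l}^km_j(a_j-a_{j-1})=a-\sum_{j=l}^{k-1}(m_{j+1}-m_j)\,a_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1.~The differences $y_l\coloneqq(X+Y)_l-X_l$ satisfy $y_k=Y$ and $y_{l-1}=m_l^{-1}\ln\QQ[e^{m_ly_l}|\Sigma_{l-1}]$. By Jensen's inequality, $\QQ[y_l|\Sigma_{l-1}]\leq y_{l-1}\leq\ln\QQ[e^{y_l}|\Sigma_{l-1}]$, which we iterate.

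2.~The first derivative follows by differentiating the same recursion. Consequently, the logarithm of the density of $\QQ_{X+tY}$ has the derivative $\sum_lm_ld_l$ at $t=0$, where $d_l\coloneqq\QQ[Y|\Sigma_l]-\QQ[Y|\Sigma_{l-1}]$. The second derivative is therefore $\QQ[Y\sum_lm_ld_l]=\sum_lm_l\QQ[d_l^2]$, while $\Var_\QQ Y=\sum_l\QQ[d_l^2]$.

3.~By 2., $\nabla_gX_j=a_j$ for $j\geq l$. For $j<l$ this gradient vanishes. Hence $\tilde a$ is the gradient in $g$ of the exponent in~\eqref{eq:density}, and the claim is Gaussian integration by parts. The two expressions in~\eqref{eq:score} agree by summation by parts.
\end{proof}

\subsection{Interpolation}

For a field $Y$, let $K_l(\bxi,\bxi')$ be the covariance, at fixed paths, of the part of $Y$ which belongs to the levels $1,\dots,l$. We call the $K_l$ the \emph{covariances} of $Y$ and $K_k(\bxi,\bxi)$ its \emph{variance}. The corrected field is
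\[
\wick{Y}\coloneqq Y-\tfrac12K_k(\bxi,\bxi).
\]
Actions are called \emph{independent} if no Gaussian vector occurs in two of them. The next lemma is Guerra's computation~\cite{Gue03}.

\begin{lemma}\label{lem:interp}
Let the action $X$ and the fields $Y^0,Y^1$ be independent, and let $K_l^0,K_l^1$ be the covariances of the latter. Put $Y^t\coloneqq\sqrt t\,Y^1+\sqrt{1-t}\,Y^0$ and $\QQ_t\coloneqq\QQ_{X+\wick{Y^t}}$. Then
\begin{equation}\label{eq:interp}
\cE(X+\wick{Y^1})-\cE(X+\wick{Y^0})=-\frac12\sum_{l=1}^{k-1}(m_{l+1}-m_l)\int_0^1\QQ_t^{(l)}\big[K_l^1-K_l^0\big]\,dt .
\end{equation}
In particular, with or without the corrections, exchanging $Y^0$ for $Y^1$ changes $\cE$ by at most $\max_l\sup|K_l^1-K_l^0|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}.2, the derivative of $\cE(X+\wick{Y^t})$ at $t\in(0,1)$ is
\[
\tfrac12\QQ_t\big[t^{-1/2}Y^1-K_k^1(\bxi,\bxi)\big]-\tfrac12\QQ_t\big[(1-t)^{-1/2}Y^0-K_k^0(\bxi,\bxi)\big].
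\]
Expand each Gaussian vector in an eigenbasis of its covariance operator. This writes $Y^1$ as a series of terms $\gamma\,a(\bxi)$ with independent standard Gaussian variables $\gamma$. The series converges in $L^1(\QQ_t)$, because the density is square integrable. If $\gamma$ belongs to level $l$, then Lemma~\ref{lem:basic}.3 gives
\[
t^{-1/2}\QQ_t[\gamma\,a(\bxi)]=\QQ_t[a(\bxi)^2]-\sum_{j=l}^{k-1}(m_{j+1}-m_j)\,\QQ_t^{(j)}[a(\bxi)a(\bxi')].
\]
Summing over all terms, we find $\QQ_t[t^{-1/2}Y^1-K_k^1(\bxi,\bxi)]=-\sum_{j=1}^{k-1}(m_{j+1}-m_j)\QQ_t^{(j)}[K_j^1]$. The same applies to $Y^0$, which proves~\eqref{eq:interp}. Its right side is at most half of the claimed bound in absolute value, and so is the difference of the two corrections. For uncorrected fields, apply~\eqref{eq:interp} with $X+\frac12K_k^1(\bxi,\bxi)$ in place of $X$ and use the monotonicity of $\cE$.
\end{proof}

If the fields have bounded variance, then a quantity which is small without them stays small along the interpolation.

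\begin{lemma}\label{lem:stable}
Let $Y$ be a field of variance at most $c$, independent of the action $X$. For $0\leq l<k$ and every function $F\geq0$ of two replicas,
\[
\QQ_{X+\wick{Y}}^{(l)}[F]\leq e^{18c}\,\QQ_X^{(l)}[F^2]^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $y_j\coloneqq(X+\wick{Y})_j-X_j$. Under $\QQ_X$, the Gaussian vectors in $Y$ keep their law and are independent of $\bxi$. Lemma~\ref{lem:basic}.1 and Jensen's inequality thus yield $\QQ_X[e^{\pm8y_j}]\leq\QQ_X[e^{\pm8\,\wick{Y}}]\leq e^{36c}$. The density of $\QQ^{(l)}_{X+\wick{Y}}$ with respect to $\QQ_X^{(l)}$ is $e^S$ with
\[
S=\sum_{j=1}^km_j(y_j-y_{j-1})+\sum_{j=l+1}^km_j(y_j'-y_{j-1}').
\]
After collecting terms, the absolute values of the coefficients add up to $2$ in each of the two sums, since the $m_j$ increase to $1$. Hence $2S$ is a convex combination of the variables $\pm8y_j$ and $\pm8y_j'$, so that $\QQ_X^{(l)}[e^{2S}]\leq e^{36c}$. The Cauchy-Schwarz inequality finishes the proof.
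\end{proof}

\subsection{Projection of paths}

As in~\cite{MW24}, we use step functions. Let $\mathcal B$ be the orthonormal set of the normalised indicator functions of the $2^D$ dyadic intervals of length $2^{-D}$. Let $P_D$ be the projection onto its span, and
\[
\delta_D(\bxi)\coloneqq\frac1N\sum_{j=1}^N\|\xi_j-P_D\xi_j\|^2 .
\]
The operator $r_N-P_Dr_NP_D$ is the orthogonal sum of $(1-P_D)r_N$ and $P_Dr_N(1-P_D)$. Since $\|(1-P_D)r_N\|_2\leq N^{-1}\sum_j\|\xi_j-P_D\xi_j\|$, and similarly for the second term,
\begin{equation}\label{eq:proj}
\|r_N-P_Dr_NP_D\|_2^2\leq\delta_D(\bxi)+\delta_D(\bxi').
\end{equation}
The following estimate takes care of the infinite dimension of the path space.

\begin{lemma}\label{lem:tight}
For $c\geq0$ and $\varepsilon>0$ there is $D\in\mathbb N$, independent of $N$ and of the partition, with the following property. If $X$ is the sum of a field of variance at most $cN$ and a function of $\bxi$ bounded by $cN$ in absolute value, then $\QQ_X[\delta_D]\leq\varepsilon$.
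\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}.1 with $X=0$ and $l=0$ shows that $\mathsf E[Y]\leq\cE(Y)\leq\ln\mathsf E[e^Y]$ for every action $Y$. With $\kappa\coloneqq(3c+1)/\varepsilon$, a second application of that lemma gives
\[
\kappa N\,\QQ_X[\delta_D]\leq\cE(X+\kappa N\delta_D)-\cE(X)\leq3cN+N\ln\int e^{\kappa\|\xi-P_D\xi\|^2}\nu_1(d\xi).
\]
By dominated convergence, the logarithm is at most one for large $D$.
\end{proof}

\subsection{Concentration of the overlap}

We now fix $D$ and $k\geq2$, and take $m_l=l/k$. For $f$ in the set of midpoints $\mathcal A\coloneqq\{(e+e')/2\mid e,e'\in\mathcal B\}\supset\mathcal B$, let
\[
v^f(\bxi)\coloneqq N^{-1/2}\big(\langle f,\xi_j\rangle\big)_{j=1}^N\in\RR^N,\qquad\text{so that}\quad|v^f|\leq1\quad\text{and}\quad v^f(\bxi)\cdot v^{f'}(\bxi')=\langle f,r_Nf'\rangle .
\]
With standard Gaussian vectors $g_{l,f}\in\RR^N$ of level $l$, the perturbation is the field
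\[
V_N\coloneqq\sum_{l=1}^k\sum_{f\in\mathcal A}\lambda_{l,f}\ g_{l,f}\cdot v^f(\bxi),\qquad\lambda_{l,f}\in[k^2,2k^2].
\]
Its variance is at most $C_V\coloneqq4^{D+1}k^5$, whatever the value of $N$. We write $\Av$ for the uniform average over $\lambda=(\lambda_{l,f})$.

\begin{proposition}\label{prop:conc}
Let $X$ be any action which is independent of $V_N$ and does not depend on $\lambda$. For $\QQ=\QQ_{X+V_N}$, set
\[
\pi_l\coloneqq\QQ^{(l)}[r_N],\qquad s_l\coloneqq\QQ^{(l)}\big[\|r_N-\pi_l\|_2^2\big]^{1/2},\qquad1\leq l\leq k.
\]
Then $0\leq\pi_1\leq\dots\leq\pi_k=\QQ[R_N]$, these operators belong to $\cD$, and
\[
\Av\frac1k\sum_{l=1}^{k-1}s_l\leq23\cdot4^Dk^{-1/4}+\Av\sqrt{2\,\QQ[\delta_D]} .
\]
\end{proposition}

\begin{proof}
The kernel of $\pi_l$ is symmetric and bounded by one. For $f\in L^2(0,1)$, the quantity
\[
\langle f,\pi_lf\rangle=\frac1N\sum_{j=1}^N\QQ\big[\QQ[\langle f,\xi_j\rangle|\Sigma_l]^2\big]
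\]
is non-negative and increases with $l$. This proves the first claims.

For the estimate, we consider for $f\in\mathcal A$ the martingale $M_l^f\coloneqq\QQ[v^f|\Sigma_l]$ in the unit ball of $\RR^N$. Its increments satisfy
\begin{equation}\label{eq:budget}
\sum_{l=0}^{k-1}\Delta_l^f\leq1,\qquad\Delta_l^f\coloneqq\QQ\big[|M_{l+1}^f-M_l^f|^2\big].
\end{equation}
We will bound the fluctuations at level $l$ in terms of $\Delta_l^f$. In the first two steps $f$ is fixed and omitted. Standard deviations are denoted by $\sd$.

\medskip\noindent
\textit{Step 1: Fluctuations after level $l$.} We claim that for $0\leq l<k$ and every $u\in\RR^N$ with $|u|\leq1$,
\begin{equation}\label{eq:step1}
\QQ\big[(u\cdot(v-M_l))^2\,\big|\,\Sigma_l\big]\leq\frac{2}{m_{l+1}}\ \QQ\big[|M_{l+1}-M_l|^2\,\big|\,\Sigma_l\big]^{1/2}.
\end{equation}
Apply Lemma~\ref{lem:basic}.3 to $g=g_{l+1}$ and $a=\lambda_{l+1}v$, using the first expression in~\eqref{eq:score}. For $F=u\cdot(v-M_l)$, the orthogonality of martingale increments gives
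\begin{align*}
\QQ\big[(u\cdot g)\,(u\cdot(v-M_l))\,\big|\,\Sigma_l\big]&=\lambda_{l+1}\sum_{j=l+1}^km_j\,\QQ\big[(u\cdot(M_j-M_{j-1}))^2\,\big|\,\Sigma_l\big]\\
&\geq\lambda_{l+1}m_{l+1}\,\QQ\big[(u\cdot(v-M_l))^2\,\big|\,\Sigma_l\big].
\end{align*}
Since $g$ is $\Sigma_{l+1}$-measurable, we may replace $v$ by $M_{l+1}$ on the left side. That side is hence at most $z\,\QQ[|M_{l+1}-M_l|^2|\Sigma_l]^{1/2}$, where $z\coloneqq\QQ[(u\cdot g)^2|\Sigma_l]^{1/2}$. To bound $z$, take $F=u\cdot g$ and note that $\QQ[\tilde a|\Sigma_{l+1}]=\lambda_{l+1}m_{l+1}M_{l+1}$:
\[
z^2=|u|^2+\lambda_{l+1}m_{l+1}\,\QQ\big[(u\cdot g)(u\cdot M_{l+1})\,\big|\,\Sigma_l\big]\leq1+\lambda_{l+1}z .
\]
Thus $z\leq1+\lambda_{l+1}\leq2\lambda_{l+1}$, which proves~\eqref{eq:step1}.

\medskip\noindent
\textit{Step 2: Fluctuations up to level $l$.} We claim that
\begin{equation}\label{eq:step2}
\Av\frac1k\sum_{l=1}^{k-1}\sd\big(|M_l|^2\big)\leq5k^{-1/2}.
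\end{equation}
Let $T_j\coloneqq\lambda_j^{-1}g_j\cdot v$ for $1\leq j\leq k$. Lemma~\ref{lem:basic}.3, now with the second expression in~\eqref{eq:score}, yields
\begin{equation}\label{eq:T}
\QQ[T_j|\Sigma_{j-1}]=\QQ\Big[|v|^2-\frac1k\sum_{i=j}^{k-1}|M_i|^2\,\Big|\,\Sigma_{j-1}\Big].
\end{equation}
In particular, $0\leq\QQ[T_j]\leq1$. Regard $\varphi\coloneqq\cE(X+V_N)$ as a function of $\lambda_j$. By Lemma~\ref{lem:basic}.2,
\[
\varphi'=\lambda_j\QQ[T_j]\in[0,2k^2],\qquad\varphi''\geq k^{-1}\lambda_j^2\Var_\QQ T_j\geq k^3\Var_\QQ T_j .
\]
The average of $\varphi''$ over $[k^2,2k^2]$ is thus at most $2$, and therefore $\Av\sd(T_j)\leq\sqrt2\,k^{-3/2}$.

For $l\leq k-2$, we subtract two consecutive instances of~\eqref{eq:T}:
\[
k\,\QQ[T_{l+2}-T_{l+1}|\Sigma_l]=\QQ\big[|M_{l+1}|^2\,\big|\,\Sigma_l\big]=|M_l|^2+\QQ\big[|M_{l+1}-M_l|^2\,\big|\,\Sigma_l\big].
\]
The last term lies in $[0,1]$ and has mean $\Delta_l$, so its standard deviation is at most $\Delta_l^{1/2}$. Conditioning does not increase standard deviations, whence $\Av\sd(|M_l|^2)\leq2\sqrt2\,k^{-1/2}+\Av\Delta_l^{1/2}$. For $l=k-1$ we use the trivial bound one. Since $\sum_l\Delta_l^{1/2}\leq k^{1/2}$ by~\eqref{eq:budget}, the claim~\eqref{eq:step2} follows.

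\medskip\noindent
\textit{Step 3: Conclusion.} For $e,e'\in\mathcal B$, we decompose under $\QQ^{(l)}$:
\[
\langle e,r_Ne'\rangle=M_l^e\cdot M_l^{e'}+\big(v^e(\bxi)-M_l^e\big)\cdot v^{e'}(\bxi')+M_l^e\cdot\big(v^{e'}(\bxi')-M_l^{e'}\big).
\]
The first term equals $2|M_l^{(e+e')/2}|^2-\frac12|M_l^e|^2-\frac12|M_l^{e'}|^2$, to which~\eqref{eq:step2} applies. Given $\Sigma_l$, the two replicas are independent. By~\eqref{eq:step1} with $u=v^{e'}(\bxi')$ and Jensen's inequality, the $L^2$-norm of the second term is hence at most $(2/m_{l+1})^{1/2}(\Delta_l^e)^{1/4}$. The choice $u=M_l^e$ gives the same bound, with $e'$ in place of $e$, for the third term. By H\"older's inequality and~\eqref{eq:budget},
\[
\frac1k\sum_{l=1}^{k-1}\Big(\frac2{m_{l+1}}\Big)^{1/2}(\Delta_l^e)^{1/4}\leq\Big(\frac2k\Big)^{1/2}\Big(\sum_{n=1}^kn^{-2/3}\Big)^{3/4}\leq4k^{-1/4}.
\]
Altogether, $\Av k^{-1}\sum_{l=1}^{k-1}\sd_{\QQ^{(l)}}\langle e,r_Ne'\rangle\leq15k^{-1/2}+8k^{-1/4}\leq23k^{-1/4}$. Finally, splitting $r_N$ into $P_Dr_NP_D$ and a remainder, we obtain from~\eqref{eq:proj}
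\[
s_l\leq\sum_{e,e'\in\mathcal B}\sd_{\QQ^{(l)}}\langle e,r_Ne'\rangle+\sqrt{2\,\QQ[\delta_D]} .
\]
The sum has $4^D$ terms, which completes the proof.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

The disorder $U$ is always placed in level one. Then $A_N(x)=\wick{U_N}+N\langle x,R_N\rangle$, and $\cE(A_N(x))=m_1^{-1}\ln\EE[W_N(x)^{m_1}]$ for any partition. The Gaussian concentration inequality~\cite[Thm.~5.5]{BLM13} states that $\ln\EE[e^{m(F-\EE F)}]\leq m^2\ell^2/2$ for an $\ell$-Lipschitz function $F$ of a standard Gaussian vector. Writing $U$ as a linear image of such a vector, we may apply it to $F=\ln W_N(x)$ with $\ell^2=N\hz(1)\leq NL$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:frac}
NG_N(x)\leq\cE(A_N(x))\leq NG_N(x)+\tfrac12m_1LN,\qquad x\in\cS_2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sc}}\label{sub:sc}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
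\textit{Upper bound:}~~Let $\pi\in\Pi$ and work with its partition. In Lemma~\ref{lem:interp} we take
\[
X=N\langle x,R_N\rangle,\qquad Y^1=U_N,\qquad Y^0=\sum_{j=1}^N\sum_{l=1}^k\langle w_{l,j},\xi_j\rangle,
\]
where the $w_{l,j}$ are independent copies of $w_l$ in level $l$. By additivity, $\cE(X+\wick{Y^0})=NX_0(\pi,x)$. By~\eqref{eq:tangent}, $K_l^1-K_l^0=N\zeta(r_N)-N\langle d\zeta(\pi_l),r_N\rangle\geq-N\theta(\pi_l)$. Hence~\eqref{eq:interp} gives $\cE(A_N(x))\leq N\cP(\pi,x)$. In view of~\eqref{eq:frac}, we have shown that
\begin{equation}\label{eq:upper}
G_N(x)\leq\cF(x)\qquad\text{for all }N\text{ and }x .
\end{equation}
In particular, $\cF(x)$ is finite.

\medskip\noindent
\textit{Lower bound:}~~Fix $x\in\cS_2$ and $\varepsilon\in(0,1)$. Choose $D$ according to Lemma~\ref{lem:tight}, with $c=\|x\|_2+L+1$ and accuracy $\varepsilon^2/2$. Then choose $k$ such that $23\cdot4^Dk^{-1/4}\leq\varepsilon$, and put $m_l=l/k$, so that $m_1\leq\varepsilon$. For $N\geq C_V$ we will estimate the increments of
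\[
\Phi_N\coloneqq\cE(A_N(x)+V_N).
\]

The systems of sizes $N$ and $N+1$ have a large part in common. To isolate it, write $u=N^{-1}\sum_{j\leq N}\sigma_j\sigma_j'$ and $\tau=\sigma_{N+1}\sigma_{N+1}'$ for $\bsig,\bsig'\in\{-1,1\}^{N+1}$, and consider the three kernels
\[
\Gamma(u)\coloneqq(N+1)\,\hz\Big(\frac{Nu}{N+1}\Big),\qquad N\hz(u)-\Gamma(u),\qquad(N+1)\,\hz\Big(\frac{Nu+\tau}{N+1}\Big)-\Gamma(u).
\]
They are power series in $u$ and $\tau$ with non-negative coefficients, and hence covariances by Schur's product theorem. On the diagonal, the last two are at most $(N+1)[\hz(1)-\hz(\frac N{N+1})]\leq L$. Take independent Gaussian processes with these covariances and integrate them along the paths. We obtain three fields $U'$, $U''$ and $Y^1$, in this order, which we place in level one. Then $U'+U''$ has the law of $U_N$, and $U'+Y^1$ has the law of $U_{N+1}$.

The common part is the $N$-spin action
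\[
B_N(y)\coloneqq\wick{U'}+N\langle y,R_N\rangle+V_N,\qquad y\in\cS_2 .
\]
Proposition~\ref{prop:conc} applies to $\QQ_{B_N(x)}$. Together with $\pi_0\coloneqq0$, its operators $\pi_1,\dots,\pi_k$ form an order parameter $\pi=\pi^{N,\lambda}\in\Pi$. Since $N\geq C_V$, the action $B_N(x)$ meets the hypothesis of Lemma~\ref{lem:tight}. Our choice of $D$ and $k$ thus guarantees
\begin{equation}\label{eq:small}
\Av\frac1k\sum_{l=1}^{k-1}s_l\leq2\varepsilon .
\end{equation}

For fixed $\lambda$, we now add the path $\eta\coloneqq\xi_{N+1}$ and use Lemma~\ref{lem:interp} with the above $Y^1$ and
\[
X=B_N(x)+\langle\eta,x\eta\rangle,\qquad Y^0=U''+\sum_{l=1}^k\langle w_l,\eta\rangle ,
\]
where $w_l$ is the Gaussian vector of level $l$ associated with $\pi$. The two endpoints are
\[
\cE(X+\wick{Y^0})=\Phi_N+X_0(\pi,x),\qquad\cE(X+\wick{Y^1})=\cE(A_{N+1}(x)+V_N)\leq\Phi_{N+1}+\frac{2C_V}N .
\]
The first identity is additivity. The inequality is the last assertion of Lemma~\ref{lem:interp}: as $\|r_{N+1}-r_N\|_2\leq2/N$, the covariances of $V_N$ and $V_{N+1}$ differ by at most $2C_V/N$.

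By Taylor's formula,
\[
\Big|(N+1)\,\hz\Big(\frac{Nu+\tau}{N+1}\Big)-N\hz(u)-\tau\hz'(u)+\widehat\theta(u)\Big|\leq\frac{2L}N .
\]
Up to an error $2L/N$, the difference $K_l^1-K_l^0$ therefore equals
\[
\iint\Big(\eta(s)\eta'(t)\big[\hz'(r_N(s,t))-\hz'(\pi_l(s,t))\big]-\widehat\theta(r_N(s,t))\Big)\,ds\,dt .
\]
Since $\hz'$ and $\widehat\theta$ are $L$-Lipschitz, it follows that
\[
K_l^1-K_l^0\leq-\theta(\pi_l)+2L\|r_N-\pi_l\|_2+\frac{2L}N .
\]
The interpolating fields $Y^t$ have variance at most $2L$. Moreover, $r_N$ has the same law under $\QQ_X^{(l)}$ as under $\QQ_{B_N(x)}^{(l)}$. Lemma~\ref{lem:stable} hence gives $\QQ_t^{(l)}[\|r_N-\pi_l\|_2]\leq e^{36L}s_l$. We insert these bounds in~\eqref{eq:interp}, average over $\lambda$ and use~\eqref{eq:small}. With $C_L\coloneqq2Le^{36L}$, the result is
\begin{equation}\label{eq:cavity}
\Av[\Phi_{N+1}-\Phi_N]\geq\Av\cP(\pi^{N,\lambda},x)-C_L\varepsilon-\frac{L+2C_V}N .
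\end{equation}

The first term on the right is at least $\cF(x)$. Summation over $N$ yields $\liminf_NN^{-1}\Av\Phi_N\geq\cF(x)-C_L\varepsilon$. On the other hand, by Lemma~\ref{lem:interp} and~\eqref{eq:frac},
\begin{equation}\label{eq:PhiG}
|\Phi_N-NG_N(x)|\leq C_V+\tfrac12\varepsilon LN .
\end{equation}
Therefore $\liminf_NG_N(x)\geq\cF(x)-(C_L+L/2)\varepsilon$, and we let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We denote the right sides of~\eqref{eq:main1} and~\eqref{eq:main2} by $F_1$ and $F_2$. Thus
\[
F_1=\sup_{x\in\cS_2^+}\big[\cF(x)-\tfrac12\zeta^*(2x)\big],\qquad F_2=\sup_{\varrho\in\cD}\big[I(\varrho)+\tfrac12\zeta(\varrho)\big],\qquad I(\varrho)\coloneqq\inf_{y\in\cS_2}\big[\cF(y)-\langle y,\varrho\rangle\big].
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Lower bound:}~~For $x\in\cS_2^+$, the definition of $\zeta^*$ gives $U_N\geq A_N(x)-\frac N2\zeta^*(2x)$. Theorem~\ref{thm:sc} then implies $\liminf_NN^{-1}\EE[\ln Z_N]\geq F_1$.

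\medskip\noindent
\textit{Upper bound:}~~Let $\varepsilon\in(0,1)$, and use the partition with $k=2$ and $m_1=\varepsilon$. By Lemma~\ref{lem:tight}, there is $D$ such that $\QQ_{U_N}[\delta_D]\leq\varepsilon$ for all $N$. Jensen's inequality and Lemma~\ref{lem:basic}.1 show that
\begin{equation}\label{eq:penal}
\EE[\ln Z_N]\leq\cE(U_N)\leq\cE\big(U_N-\tfrac12LN\delta_D\big)+\tfrac12LN\varepsilon .
\end{equation}
The set $P_D\cD P_D$ is contained in $\cD$ by Lemma~\ref{lem:app}, and it is bounded and finite-dimensional. Pick a finite $\sqrt\varepsilon$-net $\varrho_1,\dots,\varrho_n$ in it, and put $x_i\coloneqq\frac12d\zeta(\varrho_i)\in\cS_2^+$. By~\eqref{eq:proj} and Pythagoras' theorem, every $\bxi$ admits an index $i$ with $\|R_N-\varrho_i\|_2^2\leq2\delta_D+\varepsilon$. For this index,~\eqref{eq:tangent} and~\eqref{eq:dual} yield
\[
U_N-\tfrac12LN\delta_D\leq A_N(x_i)-\tfrac N2\zeta^*(2x_i)+\tfrac14LN\varepsilon .
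\]
Consequently,
\[
\int e^{U_N-LN\delta_D/2}\,d\nu_N\leq e^{LN\varepsilon/4}\sum_{i=1}^ne^{-N\zeta^*(2x_i)/2}\,W_N(x_i).
\]
We take the $\varepsilon$th power, which is subadditive, and then the expectation. Using~\eqref{eq:frac} and~\eqref{eq:upper} in the second line, we get
\begin{align*}
\cE\big(U_N-\tfrac12LN\delta_D\big)&\leq\max_i\big[\cE(A_N(x_i))-\tfrac N2\zeta^*(2x_i)\big]+\tfrac14LN\varepsilon+\frac{\ln n}\varepsilon\\
&\leq NF_1+\tfrac34LN\varepsilon+\frac{\ln n}\varepsilon .
\end{align*}
As $n$ does not depend on $N$,~\eqref{eq:penal} gives $\limsup_NN^{-1}\EE[\ln Z_N]\leq F_1+\frac54L\varepsilon$. This proves~\eqref{eq:main1}.

\medskip\noindent
\textit{Equality of the two formulae:}~~For $\varrho\in\cD$, the choice $y=\frac12d\zeta(\varrho)$ and~\eqref{eq:dual} give $I(\varrho)+\frac12\zeta(\varrho)\leq\cF(y)-\frac12\zeta^*(2y)$. Hence $F_2\leq F_1$.

Conversely, let $x\in\cS_2^+$ and consider the averaged self-overlap $\varrho\coloneqq\EE\big[W_N(x)^{-1}\int R_N\,e^{A_N(x)}d\nu_N\big]\in\cD$. By~\eqref{eq:upper} and Jensen's inequality, $\cF(y)\geq G_N(y)\geq G_N(x)+\langle y-x,\varrho\rangle$ for all $y\in\cS_2$. Therefore
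\[
F_2\geq I(\varrho)+\tfrac12\zeta(\varrho)\geq G_N(x)-\langle x,\varrho\rangle+\tfrac12\zeta(\varrho)\geq G_N(x)-\tfrac12\zeta^*(2x).
\]
Letting $N\to\infty$ and taking the supremum over $x$, we obtain $F_2\geq F_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:end}}

The construction in Subsection~\ref{sub:sc} also locates the endpoint of the order parameter. For $\gamma>0$, call $\varrho\in\cS_2$ a \emph{$\gamma$-subgradient at $x$} if $\cF(y)\geq\cF(x)+\langle y-x,\varrho\rangle-\gamma$ for all $y\in\cS_2$.

\begin{corollary}\label{cor:end}
For every $x\in\cS_2$ and $\gamma>0$ there is $\pi\in\Pi$ such that $\cP(\pi,x)\leq\cF(x)+\gamma$ and $\pi(1)$ is a $\gamma$-subgradient at $x$.
\end{corollary}

\begin{proof}
We return to the lower bound in Subsection~\ref{sub:sc}. By~\eqref{eq:upper} and~\eqref{eq:PhiG}, there are arbitrarily large $N$ with $\Av[\Phi_{N+1}-\Phi_N]\leq\cF(x)+(L+1)\varepsilon$. For such $N$,~\eqref{eq:cavity} provides $\lambda$ for which $\pi=\pi^{N,\lambda}$ satisfies
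\[
\cP(\pi,x)\leq\cF(x)+(C_L+L+1)\varepsilon+\frac{L+2C_V}N .
\]
Since $\pi(1)=\QQ_{B_N(x)}[R_N]$, Lemma~\ref{lem:basic}.1 gives $\cE(B_N(y))\geq\cE(B_N(x))+N\langle y-x,\pi(1)\rangle$. By Lemma~\ref{lem:interp} and~\eqref{eq:frac}, $|\cE(B_N(y))-NG_N(y)|\leq C_V+L+\frac12\varepsilon LN$ for all $y$. Hence
\[
\cF(y)\geq G_N(y)\geq G_N(x)+\langle y-x,\pi(1)\rangle-L\varepsilon-\frac{2(C_V+L)}N .
\]
As $G_N(x)\to\cF(x)$, it suffices to take first $\varepsilon$ small and then $N$ large.
\end{proof}

In the following proof, we compare subgradients by the argument used for the differentiability of Parisi formulae in~\cite{Pan13,Chen23b}. We then adjust the endpoint by a conjugation, as is done for self-overlaps in~\cite{Pan18}.

\begin{proof}[Proof of Theorem~\ref{thm:end}]
Fix $\varrho\in\cD$, and let $J(\varrho)\coloneqq\inf_{x\in\cS_2}\inf_{\pi\in\Pi_\varrho}[\cP(\pi,x)-\langle x,\varrho\rangle]$. Since $\Pi_\varrho\subset\Pi$, only $J(\varrho)\leq I(\varrho)$ needs a proof. Applying~\eqref{eq:interp} to a single path and a common partition, we see that
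\begin{equation}\label{eq:Lip}
|\cP(\pi,x)-\cP(\pi',x)|\leq L\int_0^1\|\pi(m)-\pi'(m)\|_2\,dm,\qquad\pi,\pi'\in\Pi .
\end{equation}
In particular, the element $\pi^0\in\Pi_\varrho$ which vanishes on $[0,1)$ satisfies $\cP(\pi^0,x)\leq\cF(x)+L$ for all $x$. This settles the case $I(\varrho)=-\infty$.

Otherwise, let $\gamma>0$ and pick $x$ with $\cF(x)-\langle x,\varrho\rangle\leq I(\varrho)+\gamma$. Then $\varrho$ is a $\gamma$-subgradient at $x$. Take $\pi$ from Corollary~\ref{cor:end}. By Lemma~\ref{lem:basic}.2, the function $\cP(\pi,\cdot)$ has a gradient $q\in\cS_2$ at $x$, and its second derivative in the direction $y$ is everywhere at most $\|y\|_2^2$. Thus
\[
\cF(x+y)\leq\cP(\pi,x+y)\leq\cF(x)+\gamma+\langle y,q\rangle+\tfrac12\|y\|_2^2,\qquad y\in\cS_2 .
\]
If $\varrho'$ is any $\gamma$-subgradient at $x$, the choice $y=\varrho'-q$ shows that $\|\varrho'-q\|_2\leq2\sqrt\gamma$. Hence $\|\pi(1)-\varrho\|_2\leq\kappa\coloneqq4\sqrt\gamma$, and so $\pi_l\leq\varrho+\kappa$ for all $l$.

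Let $T\coloneqq\varrho^{1/2}(\varrho+\kappa)^{-1/2}$. Then $0\leq T\leq1$ and $0\leq T\pi_lT\leq\varrho$. By Lemma~\ref{lem:app}, the operators $\pi_l'\coloneqq T\pi_lT$ for $l<k$ and $\pi_k'\coloneqq\varrho$ define an element $\pi'\in\Pi_\varrho$. Furthermore,
\[
(1-T)\pi_l(1-T)\leq\big((\varrho+\kappa)^{1/2}-\varrho^{1/2}\big)^2\leq\kappa ,
\]
so that the operator norm of $(1-T)\pi_l^{1/2}$ is at most $\sqrt\kappa$. Since $\|\pi_l^{1/2}\|_2^2=\tr\pi_l\leq1$, we obtain $\|\pi_l-\pi_l'\|_2\leq2\|(1-T)\pi_l\|_2\leq2\sqrt\kappa$ for $l<k$. By~\eqref{eq:Lip},
\[
J(\varrho)\leq\cP(\pi',x)-\langle x,\varrho\rangle\leq I(\varrho)+2\gamma+2L\sqrt\kappa .
\]
The limit $\gamma\downarrow0$ completes the proof.
\end{proof}

\appendix

\section{Non-negative operators with bounded kernels}

This appendix verifies the facts about $\cD$ used above, including those which make the Parisi functional well defined.

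\begin{lemma}\label{lem:app}
\begin{enumerate}
\item If the kernel of $\varrho\in\cS_2^+$ is bounded by $c$, then so is that of $P_D\varrho P_D$, and $\tr\varrho\leq c$.
\item If $\pi\in\cS_2$ and $0\leq\pi\leq\varrho\in\cD$, then $\pi\in\cD$ and $0\leq d\zeta(\pi)\leq d\zeta(\varrho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.~On the dyadic square which corresponds to $e,e'\in\mathcal B$, the kernel of $P_D\varrho P_D$ takes the value $2^D\langle e,\varrho e'\rangle$. This is the average of the kernel of $\varrho$ over that square. Hence $\tr P_D\varrho P_D=\sum_{e\in\mathcal B}\langle e,\varrho e\rangle\leq c$, and these traces increase to $\tr\varrho$ as $D\to\infty$.

2.~We have $|\langle e,\pi e'\rangle|^2\leq\langle e,\varrho e\rangle\langle e',\varrho e'\rangle\leq4^{-D}$, so that $P_D\pi P_D\in\cD$. These operators converge to $\pi$ in $\cS_2$, and $\cD$ is closed. Thus $\pi\in\cD$. By Schur's theorem, the entrywise product $\odot$ of non-negative definite matrices is non-negative definite. For matrices $0\leq A\leq B$, this gives $A^{\odot n}\geq0$ and
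\[
B^{\odot n}-A^{\odot n}=\sum_{j=0}^{n-1}A^{\odot j}\odot(B-A)\odot B^{\odot(n-1-j)}\geq0 .
\]
The series of $\hz'$ has non-negative coefficients, whence $0\leq d\zeta(P_D\pi P_D)\leq d\zeta(P_D\varrho P_D)$. The Lipschitz continuity of $d\zeta$ allows us to let $D\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB20} A.~Adhikari and C.~Brennecke. Free energy of the quantum Sherrington-Kirkpatrick spin-glass model with transverse field. \emph{J. Math. Phys.} 61:083302, 2020.

\bibitem{ASS03} M.~Aizenman, R.~Sims and S.~L.~Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68:214403, 2003.

\bibitem{AL26} P.~M.~Aronow and P.~Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model. arXiv:2609.09103, 2026.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

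\bibitem{BCHIM26} J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa and J.-C.~Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

\bibitem{Chen23} H.-B.~Chen. Self-overlap correction simplifies the Parisi formula for vector spins. arXiv:2303.16284, 2023.

\bibitem{Chen23b} H.-B.~Chen. On the self-overlap in vector spin glasses. arXiv:2311.09880, 2023.

\bibitem{Eld20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176:737--755, 2020.

\bibitem{GG98} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A} 31:9149--9155, 1998.

\bibitem{Gue03} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233:1--12, 2003.

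\bibitem{Ho26} F.-H.~Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307, 2026.

\bibitem{Int25} \emph{Interpolations for a quantum Parisi formula in transverse field mean-field spin glass models}. Preprint, arXiv:2506.09419, 2025.

\bibitem{LRRS21} H.~Leschke, S.~Rothlauf, R.~Ruder and W.~Spitzer. The free energy of a quantum Sherrington-Kirkpatrick spin-glass model for weak disorder. \emph{J. Stat. Phys.} 182:55, 2021.

\bibitem{MW24} C.~Manai and S.~Warzel. A Parisi formula for quantum spin glasses. arXiv:2403.06155, 2024.

\bibitem{MW26} C.~Manai and S.~Warzel. The quantum Almeida-Thouless line in the self-overlap-corrected quantum Sherrington-Kirkpatrick model. arXiv:2605.19800, 2026.

\bibitem{Mou21} J.-C.~Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2:281--339, 2021.

\bibitem{OAI26} OpenAI. The M\'ezard-Parisi formula for diluted spin glasses. Preprint, \texttt{github.com/openai/math}, 2026.

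\bibitem{Pan13a} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.} 177:383--393, 2013.

\bibitem{Pan13} D.~Panchenko. \emph{The Sherrington-Kirkpatrick Model}. Springer, 2013.

\bibitem{Pan18} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46:865--896, 2018.

\bibitem{Pan26} D.~Panchenko. The M\'ezard-Parisi formula. arXiv:2610.39545, 2026.

\bibitem{Par80} G.~Parisi. A sequence of approximated solutions to the S-K model for spin glasses. \emph{J. Phys. A} 13:L115--L121, 1980.

\bibitem{Tal06} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.} 163:221--263, 2006.

\end{thebibliography}

\end{document}
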